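\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\countop}{\mathsf{count}}

\title{Monotone Formulas on Few Slices and the Cost of\\ Absence Tests in Staged Compliance Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the staged semantics of \textsc{Monir}, a rule that tests the absence of
support must wait until its inputs are stable. This paper determines how many
such tests a verdict that is monotone in the evidence can need for evaluation
in logarithmic parallel time. The basis is a new lower bound. For
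$k\le n^{1/3}$, an explicit monotone function of $n$ variables has
logarithmic-depth circuits, is constant below and above $k+1$ consecutive
slices of the cube, and has monotone formula size $n^{\Theta(k)}$. For
formulas, Berkowitz's elimination of negations on a slice therefore stays
polynomial exactly when the number of slices is bounded. We then construct a
monotone function of $N$ variables whose depth with $t$ negations is
$\Theta((N/2^t)\log N)$ whenever $N^{249/250}\le 2^t\le N$. At logarithmic
depth it needs $\log N-O(1)$ negations, which is optimal. Both results transfer
to admissible rule bases. The lower bounds concern depth and formula size, not
the size of circuits of unrestricted depth.
\end{abstract}

\section{Introduction}

A compliance verdict is often computed while evidence is still arriving.
\textsc{Monir}~\cite{monir} stores evidence as positive and negative support
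bits that are never removed. Some conditions nevertheless read absence: a rule
is not exempted, a rule is still pending, or a count does not exceed its upper
bound. Such an \emph{absence test} must wait behind a barrier. Yang, Wu, and Ji
compute the least placement of barriers for a given rule base. We ask what
\emph{every} rule base for the same verdict must pay. The question is sharpest
for a \emph{persistent} verdict, which further evidence never retracts. It can
be expressed without absence tests, so tests serve only to make it efficient.

Absence tests are negation gates, and persistent verdicts are monotone
functions. Berkowitz~\cite{berkowitz} showed that negations are dispensable on
a \emph{slice}, the set of inputs with a given number of ones: a bit is absent
exactly when all the ones lie elsewhere. Complete and consistent evidence lies
on one slice. Four-valued evidence does not, since each gap removes a bit and
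each conflict adds one. On $k$ consecutive slices, negations can be removed
from a circuit for a monotone function at a cost of
$n^{k+O(1)}$~\cite{kardes}. A superpolynomial monotone lower bound for constant
$k$ would thus be a general lower bound. Conversely, a hard function of $m$
variables can be padded to occupy $m+1$ slices, but even the $2^{\Omega(m)}$
formula bound of~\cite{pr} then needs $m=\omega(\log n)$. We know of no earlier
superpolynomial bound for an explicit function on $O(\log n)$ slices.

There is a parallel gap for the number of negations. With $N$ inputs,
$\lceil\log(N+1)\rceil$ negations always suffice~\cite{markov,fischer}.
Lower bounds for monotone functions were given
in~\cite{am,jukna}. Rossman~\cite{rossman} reached $(1/2-\epsilon)\log N$
negations for a single output at logarithmic depth. The closest work is by
Karde\c{s}~\cite{kardes}. For circuits of polynomial size, it gives
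$\log N-(4+\epsilon)\log\log N$ for a function in P and
$\log N-(2+o(1))\log\log N$ for a function in NP. It also shows that
$\lceil\log N\rceil-c$ negations suffice for monotone functions in P/poly, for
every constant $c$.

We close both gaps for formulas and depth.
\begin{enumerate}
\item For large primes $n$ and $1\le k\le\sqrt n/128$, an explicit monotone
function of depth $O(\log n)$ that is nontrivial on only $k+1$ slices needs
monotone formulas of size at least $(\sqrt n/(72k))^k/(4n)$
(Theorem~\ref{thm:slices}). This is superpolynomial however slowly $k$ tends to
infinity.
\item An explicit monotone function of depth $O(\log N)$ needs $\log N-O(1)$
negations in every circuit of depth $O(\log N)$. The trade-off between depth
and the number $t$ of negations is tight for $N^{249/250}\le2^t\le N$
(Theorem~\ref{thm:tradeoff}). It also accounts for the distribution of
negations over barriers.
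\end{enumerate}
Unlike the bounds of Karde\c{s}, ours do not apply to polynomial-size circuits
of arbitrary depth. That case remains open.

The proofs use a signed operator that imitates the arrival of $k$ random
evidence bits while changing a checksum in a way that no $k$ bits can. Several
ingredients are known. The checksum is that of the constant-weight codes
of~\cite{gs}. The spectral bound for formulas is from~\cite{lls,hls}; here it
is applied to monotone leaves only. Signed measures obtained by Fourier
truncation occur in proof complexity~\cite{dpr}. The handling of negations
follows~\cite{markov,fischer,sw}, and the upper bound follows the division
into bands used in~\cite{kardes}.

\section{Preliminaries}

This section defines the cost measures for rule bases and circuits and states
the cited results. Logarithms are to base two, and $[\cdot]$ is the truth value
of a condition.

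\subsection{Staged Saturation and Absence Tests}

We use the language and semantics of \textsc{Monir}-core~\cite{monir}; they are
needed again only in Section~\ref{sec:realization}. Let $\mathcal B$ be a rule
base with an admissibility witness $\lambda$. Fix $N$ support bits of factual
atoms as inputs. An evidence vector $y\in\{0,1\}^N$ says which of them are
initially present; all other bits are initially absent. The \emph{verdict
function} maps $y$ to $1$ iff the reference policy returns
$\mathsf{noncompliant}$ after $\lambda$-staged saturation. The verdict is
\emph{persistent} if this function is monotone.

\begin{definition}[Absence tests]
The \emph{absence tests} of $\mathcal B$ are the following conditions, each
counted once.
\begin{enumerate}
\item $(+,e_n)$ is absent, for each rule $n$ targeted by an exemption.
\item The absence requirement of a state atom that occurs in a body: no bit of
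$c_n$ for $\mathsf{pending}$, no $(+,c_n)$ for $\mathsf{out}$, no $(-,c_n)$ for
$\mathsf{applicable}$, and no bit of $m_n$ for $\mathsf{unknown}$.
\item At most $u$ arguments are positively supported, for each expression
$\countop_{[l,u]}(b_1,\ldots,b_m)$ with $u<m$ in a body or hard target.
\end{enumerate}
A rule \emph{uses} the tests of kinds 2 and 3 arising from it. It also uses the
tests of kind 1 for itself and for the rules named in its state atoms.
\end{definition}

\begin{definition}[Span and capacity]
The \emph{width} $W\ge2$ is the least bound on the number of atom occurrences
in the body and target of a rule, the number of producers of a carrier, and the
number of hard rules. For each nonempty stratum, take one plus the largest
number of strict transitions it makes on any evidence, and let $T$ be the sum.
The \emph{span} is $T\log W$.

Each stratum contributes two \emph{layers}: the tests of kinds 1 and 2 first
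used in it, followed by the tests of kind 3 first used in it. If the nonempty
layers have sizes $q_1,\ldots,q_b$, the \emph{capacity} is $\prod_i(q_i+1)$.
\end{definition}

For bounded width, span is the number of parallel saturation rounds up to a
constant factor. One layer of $q$ tests has capacity $q+1$, and $t$ tests in any
arrangement have capacity at most $2^t$.

\subsection{Circuits and Cited Results}

Circuits have constants, binary AND and OR gates, and NOT gates. The gates of a
circuit of depth $d$ are assigned levels $1,\ldots,d$ and read only inputs and
lower levels. The NOT gates on one level form a layer. The list
$(q_1,\ldots,q_b)$ of the sizes of the nonempty layers is the \emph{profile},
and $\prod_i(q_i+1)$ is the \emph{capacity}. A \emph{monotone} circuit has no
NOT gates. The size of a formula is its number of leaves, so a monotone circuit
of depth $d$ yields a monotone formula of size at most $2^d$.

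\begin{itemize}
\item[(F1)] Each threshold function $[y_1+\cdots+y_n\ge r]$ has a monotone
circuit of depth $O(\log n)$~\cite{aks}.
\item[(F2)] Let Alice hold a set $A\in\mathcal X$ and Bob a set
$B\in\mathcal Y$. A circuit of depth $d$ accepting $\mathcal X$ and rejecting
$\mathcal Y$ lets them find an element of $A\triangle B$ with $d$ bits of
communication. They can find an element of $A\setminus B$ with $d$ bits iff
there is such a circuit that is monotone~\cite{kw}.
\item[(F3)] The product of $n$ integers of $n$ bits, and division with
remainder, have circuits of depth $O(\log n)$~\cite{bch}.
\item[(F4)] If $p$ is prime and $P\in\F_p[x]$ has degree $r$ with $1\le r<p$,
then $|\sum_{x\in\F_p}e^{2\pi iP(x)/p}|\le(r-1)\sqrt p$~\cite{weil}.
\end{itemize}

\section{Truncated Evidence Steps}

This section defines the hard predicates and an operator that carries accepted
inputs to rejected ones. It then shows that small monotone formulas see this
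operator as an addition of evidence.

\subsection{Syndromes and Degree Tests}

Let $p$ be a prime and $1\le k\le p-2$. Let $H$ be the multiplicative group of
elements of $\F_p[z]/(z^{k+2})$ with constant term $1$, so that $|H|=p^{k+1}$.
The degree of an element is that of its representative of degree at most
$k+1$. Put $\zeta=1+z^{k+1}$. Points $a\in\Z^p$ have coordinates indexed by
$\F_p$, and $|a|$ denotes $\sum_xa_x$.

\begin{definition}[Degree tests]
The \emph{syndrome} of $a$ is $\sigma(a)=\prod_x(1+xz)^{a_x}\in H$. For
integers $w,j$, put
\[
\begin{aligned}
X_{w,j}&=\{a\in\Z^p : |a|=w+jk,\ \sigma(a)=\zeta^j\},\\
D_{w,j}(a)&=[\,\deg(\sigma(a)\zeta^{-j})\le|a|-w-jk\,].
\end{aligned}
\]
\end{definition}

\begin{lemma}[Properties of degree tests]\label{lem:tests}
$D_{w,j}$ is monotone. It is $1$ on $X_{w,j}$ and $0$ on $X_{w,j+1}$. It is $0$
for $|a|<w+jk$ and $1$ for $|a|>w+jk+k$. If each $a_x$ is the number of ones in
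a block of Boolean variables, with $N\ge p$ variables in total, then $D_{w,j}$
has depth $O(\log N)$, with a constant independent of $k$.
\end{lemma}

\begin{proof}
Increasing $a_x$ by one multiplies the syndrome by $1+xz$. The left side of the
test grows by at most one, and the right side grows by one. On $X_{w,j}$ the
test reads $0\le0$, and on $X_{w,j+1}$ it reads $k+1\le k$. The degree always
lies between $0$ and $k+1$, which gives the third claim.

For the depth, let $B$ be the least power of two above $p^N$. Multiply the
integers $1+yxB$ over all variables $y$, where $x\in\{0,\ldots,p-1\}$ names the
block of $y$. The lowest $k+2$ digits in base $B$, reduced modulo $p$, are the
coefficients of $\sigma(a)$. Multiplication by $\zeta^{-j}$ subtracts $j$ from
the last of them. Now apply (F3) and (F1).
\end{proof}

\subsection{The Step Operator}

Let $\T$ be the complex unit circle with its uniform probability measure. The
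map $v\mapsto\hat v(t)=\sum_av(a)t^a$, where $t^a=\prod_xt_x^{a_x}$, is an
isometry from $\ell^2(\Z^p)$ onto $L^2(\T^p)$. Put
\[
u(t)=\frac1p\sum_xt_x ,
\]
and let $U$ be the operator that multiplies $\hat v$ by $u$. It is the average
of the $p$ shifts that increase one coordinate by one.

For a character $\chi$ of $H$, let $h_\chi\in\T^p$ have coordinates
$\chi(1+xz)$. Then $h_\chi^a=\chi(\sigma(a))$ and
$h_\chi h_{\chi'}=h_{\chi\chi'}$. Put $\varepsilon=k/\sqrt p$. Throughout this
subsection, $\gamma$ satisfies
\[
\sqrt{8\varepsilon}\le\gamma\le1/4 .
\]

\begin{lemma}[Few large correlations]\label{lem:list}
For every $t\in\T^p$ and every set $\Lambda$ of characters,
$\sum_{\chi\in\Lambda}|u(h_\chi t)|^2\le1+\varepsilon|\Lambda|$. At most
$8/\gamma^2$ characters satisfy $|u(h_\chi t)|\ge\gamma/2$.
\end{lemma}

\begin{proof}
Since $k+1<p$, the truncated logarithm is an isomorphism from $H$ to the
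additive group $\F_p^{k+1}$. It sends $1+xz$ to
$((-1)^{r-1}x^r/r)_{1\le r\le k+1}$. For $\chi\ne1$ it follows that
$\chi(1+xz)=e^{2\pi iP(x)/p}$ with $1\le\deg P\le k+1$. By (F4),
\begin{equation}\label{eq:bias}
|u(h_\chi)|\le\varepsilon\qquad(\chi\ne1).
\end{equation}
Under the normalized inner product of $\mathbb C^p$, the vectors
$\overline{h_\chi}$ are therefore unit vectors with pairwise products of
modulus at most $\varepsilon$. Their Gram matrix on $\Lambda$ has norm at most
$1+\varepsilon|\Lambda|$. As $t$ is a unit vector, the first claim follows. For
the set in the second claim it gives
$|\Lambda|\gamma^2/4\le1+|\Lambda|\gamma^2/8$.
\end{proof}

\begin{definition}[Step operator]
Let $\psi(t)=u(t)^k\,[\,|u(t)|\ge\gamma\,]$. The \emph{step operator} $M$
multiplies $\hat v$ by
\[
m(t)=\sum_\chi\overline{\chi(\zeta)}\,\psi(h_\chi t).
\]
\end{definition}

Without the truncation in $\psi$, this sum would vanish identically, because no
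product of $k$ linear factors equals $\zeta$.

\begin{definition}[Leak]
For a condition $C$ on points of $\Z^I$, let $P[C]$ be the projection of
$\ell^2(\Z^I)$ onto the points satisfying $C$. The \emph{leak} of a bounded
operator $A$ is
\[
\sup_{i\in I,\ r\in\Z}\bigl\|P[a_i<r]\,A\,P[a_i\ge r]\bigr\| .
\]
\end{definition}

An operator that never decreases a coordinate has leak zero.

\begin{lemma}[Leak and norm of a step]\label{lem:leak}
$M$ has leak at most $\eta=8\gamma^{k-2}$ and norm at most $8/\gamma^2$. If
$k\ge6$ and $16\varepsilon\le\gamma^4$, then $\|M\|\le1$.
\end{lemma}

\begin{proof}
Fix a coordinate $x$ and take the Fourier transform in the other coordinates.
Then $P[a_x<r]MP[a_x\ge r]$ acts separately for each value of
$(t_{x'})_{x'\ne x}$, so it suffices to bound it for one such value. Let
$\Lambda$ consist of the characters with $|u(h_\chi t)|\ge\gamma$ for some
$t_x$. Changing $t_x$ changes $u$ by at most $2/p\le\gamma/2$. By
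Lemma~\ref{lem:list} at $t_x=1$, we have $|\Lambda|\le8/\gamma^2$. As a function
of $t_x$, the multiplier $m$ differs from the polynomial
\[
\sum_{\chi\in\Lambda}\overline{\chi(\zeta)}\,u(h_\chi t)^k
\]
by at most $|\Lambda|\gamma^k\le\eta$ everywhere. Multiplication by a
polynomial in $t_x$ never decreases $a_x$. This proves the leak bound.

For the norm, fix $t$ and let $s_1\ge\cdots\ge s_l$ be the values
$|u(h_\chi t)|$ that are at least $\gamma$. Then
$|m(t)|\le\sum_is_i^k\le l\le8/\gamma^2$. Assume the additional hypotheses and
$l\ge2$. Lemma~\ref{lem:list} gives $\sum_is_i^2\le1+\gamma^2/2$. Put
$s=\sum_{i\ge2}s_i^2\ge\gamma^2$. Then $s_1^2\le1-s/2$ and
$s_2^4\le(1/2+\gamma^2/4)^2\le1/2$. Hence
$\sum_is_i^k\le s_1^2+s_2^4s\le1$.
\end{proof}

\begin{definition}[Regular vectors]
Let $\mathcal R$ be the set of $t\in\T^p$ with $|u(t)|\ge\gamma$ and
$|u(h_\chi t)|<\gamma$ for all $\chi\ne1$. A vector $v$ is \emph{regular} if
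$\hat v$ vanishes outside $\mathcal R$. For any $v$ and $g\in H$, put
$v^{(g)}=|H|^{1/2}P[\sigma(a)=g]\,v$.
\end{definition}

\begin{lemma}[Steps on regular vectors]\label{lem:regular}
On regular vectors, $v\mapsto v^{(g)}$ preserves inner products, and
\[
Mv^{(g)}=(U^kv)^{(g\zeta)} .
\]
\end{lemma}

\begin{proof}
By orthogonality of characters, the transform of $v^{(g)}$ is
\[
|H|^{-1/2}\sum_\chi\overline{\chi(g)}\,\hat v(h_\chi t).
\]
For each $t$, at most one of the points $h_\chi t$ lies in $\mathcal R$. The
summands thus have disjoint supports, which proves the first claim. If
$h_\chi t\in\mathcal R$, only the term $\chi$ of $m(t)$ is nonzero, and
$m(t)=\overline{\chi(\zeta)}\,u(h_\chi t)^k$. This proves the second.
\end{proof}

\subsection{Monotone Formulas and Leak}

The next lemma is the rectangle bound of~\cite{lls}, written for monotone
leaves.

\begin{lemma}[Formula bound]\label{lem:formula}
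Let $A$ have leak at most $\eta$. If $g$ is a monotone formula of size $L$ whose
leaves are constants or conditions $[a_i\ge r]$, then
\[
\bigl\|P[g=0]\,A\,P[g=1]\bigr\|\le\eta\sqrt L .
\]
\end{lemma}

\begin{proof}
Write $A_g$ for this operator. The claim holds at leaves. For $g=g_1\vee g_2$,
put $B_1=A_gP[g_1=1]$ and $B_2=A_gP[g_1=0]$. Each $B_i$ is obtained from
$A_{g_i}$ by deleting rows and columns, and $A_gA_g^*=B_1B_1^*+B_2B_2^*$. Hence
$\|A_g\|^2\le\|A_{g_1}\|^2+\|A_{g_2}\|^2$. For a conjunction, split the rows
instead and use $A_g^*A_g$.
\end{proof}

\section{Depth Bounds}

This section proves the two main theorems. The first uses one step of $M$. The
second uses order $N/k$ steps on $N$ variables.

\subsection{Few Slices}

\begin{proposition}[Simulation on consecutive slices]\label{prop:window}
Let $f$ be a monotone function of $n$ variables with a circuit of depth $d$.
For any $k\ge1$ consecutive slices, some monotone circuit of depth
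$d+O(k\log n)$ agrees with $f$ on them.
\end{proposition}

\begin{proof}
Use (F2). Alice and Bob hold sets $A,B$ in these slices with $f(A)=1$ and
$f(B)=0$, and exchange their sizes. By (F1), whenever one set is larger they can
find an element of it outside the other with $O(\log n)$ bits. If $|A|>|B|$,
this solves the problem. While $|A|<|B|$, they find an element of
$B\setminus A$ and Alice adds it to $A$. This happens fewer than $k$ times and
changes neither $f(A)$ nor $A\setminus B$. Once $|A|=|B|$, they find
$i\in A\triangle B$ with $d$ bits. If $i\in A$, they are done. Otherwise they
find an element of $A$ outside the smaller set $B\setminus\{i\}$, and it lies
in $A\setminus B$.
\end{proof}

For an odd prime $n=p$, put $w=(p-1)/2$ and let $f_{n,k}$ be $D_{w,0}$ on
$\{0,1\}^p$. It accepts $A\subseteq\F_p$ iff $|A|\ge w$ and the $i$th elementary
symmetric function of $A$ vanishes for all $i$ with $|A|-w<i\le k+1$. By
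Lemma~\ref{lem:tests}, it is monotone, has depth $O(\log n)$, and is constant
below slice $w$ and above slice $w+k$.

\begin{theorem}[Lower bound on few slices]\label{thm:slices}
For all sufficiently large primes $n$ and $1\le k\le\sqrt n/128$, every
monotone formula that agrees with $f_{n,k}$ on slices $w$ and $w+k$ has size at
least
\[
\frac1{4n}\left(\frac{\sqrt n}{72k}\right)^{k}.
\]
For $k\le n^{1/3}$, the monotone formula size of $f_{n,k}$ is $n^{\Theta(k)}$
and its monotone depth is $\Theta(k\log n)$.
\end{theorem}

\begin{proof}
Take $\gamma^2=8k/\sqrt p$. Let $\alpha$, $\beta$, and $\kappa$ be the
indicator vectors of slice $w$, slice $w+k$, and the whole cube, each scaled to
norm one. Counting the sequences of $k$ increments that stay in the cube gives
\begin{equation}\label{eq:main}
\langle\beta,U^k\alpha\rangle
=\sqrt{\tbinom pw\big/\tbinom p{w+k}}\ \prod_{i=0}^{k-1}\frac{p-w-i}p
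\ \ge\ 3^{-k}.
\end{equation}

We next show that $\alpha$ and $\beta$ are almost regular. Under the
probability density $|\hat\kappa|^2=\prod_x|1+t_x|^2/2$, the coordinates $t_x$
are independent with mean $1/2$. Thus $u(t)$ has mean $1/2$. By~\eqref{eq:bias},
the mean of $u(h_\chi t)$ has modulus at most $\gamma/2$ for $\chi\ne1$. Outside
$\mathcal R$, some $u(h_\chi t)$ is at distance at least $\gamma/2$ from its
mean. Hoeffding's inequality, applied to real and imaginary parts, gives
\[
\int_{\T^p\setminus\mathcal R}|\hat\kappa|^2
\le4|H|e^{-\gamma^2p/16}=4p^{k+1}e^{-k\sqrt p/2}.
\]
The set $\mathcal R$ is invariant under multiplying all coordinates by the same
element of $\T$. The projection onto regular vectors therefore commutes with
each $P[\,|a|=j\,]$. For large $p$, both slices contain at least a $1/p$
fraction of the cube. Hence $\alpha$ and $\beta$ are within distance
$e^{-\Omega(k\sqrt p)}$ of regular vectors.

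Apply Lemma~\ref{lem:regular} to those vectors. The operator $M$ and the maps
$v\mapsto v^{(g)}$ have norm $p^{O(k)}$, so the errors remain
$e^{-\Omega(k\sqrt p)}=o(3^{-k})$. Thus $\alpha^{(1)}$ and $\beta^{(\zeta)}$
have norm $1+o(1)$, and~\eqref{eq:main} gives
\[
|\langle\beta^{(\zeta)},M\alpha^{(1)}\rangle|\ge(1-o(1))\,3^{-k}.
\]
These two vectors are supported on the Boolean points of $X_{w,0}$ and
$X_{w,1}$, respectively. The formula accepts the former and rejects the latter.
Read its variables as $[a_x\ge1]$. If it has size $L$,
Lemmas~\ref{lem:leak} and~\ref{lem:formula} give
$8\gamma^{k-2}\sqrt L\ge3^{-k}/2$. Hence $L\ge\gamma^4/(256(9\gamma^2)^k)$,
which implies the stated bound.

The function depends on at least $w$ variables, so a formula for it also has
size at least $w$. The two bounds give $n^{\Omega(k)}$ for $k\le n^{1/3}$.
Proposition~\ref{prop:window}, with two thresholds for the other slices, gives
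monotone depth $O(k\log n)$.
\end{proof}

\subsection{Circuits of Bounded Capacity}

\begin{proposition}[Simulation with a given profile]\label{prop:upper}
Let $f$ be a monotone function of $N$ variables with a circuit of depth $d$.
For every profile of capacity $K\le N$, it has a circuit with that profile and
depth $d+O((N/K)\log N)$.
\end{proposition}

\begin{proof}
Put $k=\lceil(N+1)/K\rceil$ and $\theta_j=[\,|y|\ge jk\,]$, so $\theta_0=1$ and
$\theta_K=0$. Band $j$ consists of the inputs with $\theta_j=1$ and
$\theta_{j+1}=0$. Proposition~\ref{prop:window} gives a monotone circuit for $f$
on each band. It remains to compute the band indicators and use them to select
the output.

Write $K=(q_1+1)K'$. The first layer negates
$\theta_{K'},\theta_{2K'},\ldots,\theta_{q_1K'}$. Put
$I_r=\theta_{rK'}\wedge\neg\theta_{(r+1)K'}$ for $0\le r\le q_1$, and
$\theta'_i=\bigvee_r(I_r\wedge\theta_{rK'+i})$ for $0\le i\le K'$. The sequence
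$\theta'$ again decreases from $1$ to $0$. The remaining layers recursively
compute its indicators $I'_i$, and band $rK'+i$ has indicator $I_r\wedge I'_i$.
The recursion has depth $O(\sum_i\log(q_i+1))=O(\log N)$.
\end{proof}

\begin{lemma}[Monotone rank]\label{lem:rank}
Let $f$ have a circuit of depth $d$ and capacity $K$. There is a map
$\varphi:\{0,1\}^N\to\{0,\ldots,2K-1\}$ with $\varphi\equiv f\pmod2$ such that
each $[\varphi\ge j]$ has a monotone circuit of depth $d+O(\log 2K)$.
\end{lemma}

\begin{proof}
Let $r_i(y)$ count the true wires entering the NOT gates of layer $i$. Treat
the output as the single wire entering layer $b+1$. The vector $r(y)$ ranges
over a set of $2K$ vectors. Let $\varphi(y)$ be its lexicographic rank in that
set, starting from zero. Its parity is $f(y)$.

Fix a vector $s$ in this set. Replace each NOT gate of layer $i$ by the
threshold stating that at least $s_i$ of the \emph{other} wires entering the
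layer are true. This equals the negation whenever exactly $s_i$ of the entering
wires are true. By induction, if $r(y)$ and $s$ agree before position $i$, the
new circuit computes the wires entering layer $i$ correctly. Let $A_i$ and
$A_i^+$ state that at least $s_i$, respectively $s_i+1$, of these wires are true
in the new circuit. Inspecting the first position where $r(y)$ and $s$ differ
shows that
\[
[r(y)\ge_{\mathrm{lex}}s]=
A_1^+\vee\bigl(A_1\wedge(\cdots(A_b^+\vee(A_b\wedge A_{b+1}))\cdots)\bigr).
\]
By (F1), the added depth is $O(1+\sum_i\log(q_i+1))$.
\end{proof}

\subsection{Registers and Locks}

Each alternation of $f$ along a sequence of steps will force $\varphi$ to
increase. Disjoint copies of $f_{n,k}$ give too few alternations, so variables
must be reused. Two devices permit this. Wide counters make the loss of norm in
a step negligible. Locks keep the function monotone after a counter has
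advanced many times.

From now on $p$ is a sufficiently large prime, $6\le k\le p^{1/10}$, and
$\gamma=p^{-1/12}$. Then $\varepsilon\le p^{-2/5}$, and Lemma~\ref{lem:leak}
gives $\|M\|\le1$ and $\eta=8p^{-(k-2)/12}$.

\begin{definition}[Registers]
A \emph{register of scale} $R\in\{p^9,p^{14}\}$ has one block of Boolean
variables for each $x\in\F_p$. Block $0$ has size $3pR$, and the others have
size $3R$. Put $w=2pR$, and write $D_j$ for $D_{w,j}$ applied to the numbers of
ones in the blocks. A point $a\in\Z^p$ sets the $r$th variable of block $x$ to
$[a_x\ge r]$. It is \emph{in range} if each $a_x$ lies between $0$ and the size
of its block.
\end{definition}

\begin{lemma}[Register states]\label{lem:states}
There are vectors $v_j=M^jv_0$ such that, for $0\le jk\le pR/6$:
\begin{enumerate}
\item $v_j$ is supported on $X_{w,j}$;
\item $1-2jkp^2/R^2\le\|v_j\|\le1$;
\item the part of $v_j$ that is out of range has norm at most $2^{-p/2}$.
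\end{enumerate}
\end{lemma}

\begin{proof}
For $\nu\in\Z$, put $c(\nu)=(\sin(2\nu/R)/(2\nu/R))^p$, with $c(0)=1$. This is
the characteristic function of a sum of $p$ independent uniform variables on
$[-2/R,2/R]$. For $|\theta|\le\pi$, the series $\sum_\nu c(\nu)e^{i\nu\theta}$
therefore vanishes unless $|\theta|\le\delta:=2p/R$. Moreover,
\begin{equation}\label{eq:tail}
\sum_{|\nu|>R}c(\nu)^2\le2\sum_{\nu>R}\Bigl(\frac R{2\nu}\Bigr)^{2p}\le R\,4^{-p}.
\end{equation}
Let $\omega$ be the unit vector proportional to
$[\,|a|=w\,]\prod_{x\ne0}c(a_x-R)$. Its transform is proportional to
$t_0^w\prod_{x\ne0}\sum_\nu c(\nu-R)(t_x/t_0)^\nu$. On its support, every
$t_x/t_0$ has argument in $[-\delta,\delta]$. There
$|u(t)|\ge1-\delta^2/2\ge\gamma$, and
$|u(h_\chi t)|\le\varepsilon+\delta<\gamma$ for $\chi\ne1$. Thus every
$U^{jk}\omega$ is regular. Put $v_j=(U^{jk}\omega)^{(\zeta^j)}$. Claim~1 is
immediate. Lemma~\ref{lem:regular} gives $v_j=M^jv_0$ and
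$\|v_j\|=\|U^{jk}\omega\|$, which proves claim~2.

The vector $U^{jk}\omega$ is the average shift of $\omega$ by $jk$ independent
random unit increments. A coordinate receives at most $R/6$ increments in
expectation. The probability that some coordinate receives more than $R$ is
thus at most $p(e/6)^R\le p2^{-R}$. Otherwise the shift keeps in range every
point with $|a|=w$ and $0\le a_x\le2R$ for all $x\ne0$. By~\eqref{eq:tail}, the
rest of $\omega$ has norm at most $\sqrt{pR}\,2^{-p}$. The norm in claim~3 is
therefore at most $|H|^{1/2}(p2^{-R}+\sqrt{pR}\,2^{-p})\le2^{-p/2}$.
\end{proof}

\begin{definition}[The function $F_N$]
Let $p$ be the largest prime with $7p^{25}\le N$, so $N=\Theta(p^{25})$. For
$6\le k\le p^{1/10}$, put $Q=p^{10}$ and $E=\lfloor p^{15}/(6k)\rfloor$. Take
disjoint \emph{main registers} $Z_1,\ldots,Z_Q$ of scale $p^{14}$, \emph{locks}
$Y_1,\ldots,Y_E$, which are registers of scale $p^9$, and a block $C$ of $QE$
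variables. Put $\ell_0=0$ and $\ell_e=D_0(Y_e)$, and define
\[
\begin{aligned}
\tau_{e,i}&=\ell_{e-1}\vee\bigl(\ell_e\wedge D_{e-1}(Z_i)\bigr)
&&(1\le e\le E,\ 1\le i\le Q),\\
G_k&=\Bigl[\,|C|+\sum_{e,i}\tau_{e,i}\ge QE\,\Bigr],
\end{aligned}
\]
where $|C|$ is the number of ones in $C$. Each $G_k$ has at most $7p^{25}-p$
variables. Place all the $G_k$ on a common set of $N-p$ variables, take a
further variable $s_k$ for each $k$, and put $F_N=\bigvee_k(s_k\wedge G_k)$.
\end{definition}

By Lemma~\ref{lem:tests} and (F1), $F_N$ is monotone and has depth $O(\log N)$.

\begin{theorem}[Capacity--depth trade-off]\label{thm:tradeoff}
Every circuit of capacity $K\le N$ for $F_N$ has depth
\[
\Omega\bigl(\min\{N/K,\ N^{1/250}\}\cdot\log N\bigr).
\]
For every profile of capacity $K$ with $N^{249/250}\le K\le N$, the least depth
is $\Theta((N/K)\log N)$.
\end{theorem}

\begin{proof}
The second claim follows from the first and Proposition~\ref{prop:upper}. Let
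the circuit have depth $d$. Since $F_N$ depends on every $s_k$, we have
$d=\Omega(\log N)$. Put $k=\lfloor\min\{p^{25}/(7K),p^{1/10}\}\rfloor$. If
$k<6$, there is nothing more to prove. Otherwise $K\le QE$. Fixing the selectors
gives a circuit for $G_k$. Let $\varphi$ be its rank from
Lemma~\ref{lem:rank}. Each $[\varphi\ge j]$ has a monotone formula of size at
most $L=2^dN^{O(1)}$.

\emph{The run.} Use one integer coordinate for each block, including $C$, and
read Boolean variables as for registers. Let $V_0$ be the tensor product of the
states $v_0$ of all registers and the point mass at $|C|=0$. To \emph{advance} a
register, apply $M$ to its factor. For $e=1,\ldots,E$, perform the following
epoch.
\begin{enumerate}
\item For $i=1,\ldots,Q$, advance $Z_i$ and then shift the coordinate of $C$ up
by one.
\item Advance $Y_e$.
\end{enumerate}
This gives vectors $V_0,\ldots,V_S$ with $S=2QE+E<N$. Each step operator has
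norm at most one. It has leak at most $\eta$, because it commutes with the
projections on coordinates of other factors. By Lemma~\ref{lem:states},
\begin{equation}\label{eq:norm}
\|V_S\|\ge1-Q\,\frac{2Ekp^2}{p^{28}}-E\,\frac{2kp^2}{p^{18}}\ge1-\frac1p .
\end{equation}
The part of each $V_j$ that is out of range has norm at most $\rho=N2^{-p/2}$.

\emph{Values along the run.} Consider the in-range points in the support of the
current vector, and apply Lemma~\ref{lem:tests}. In epoch $e$, before its lock
advances, $\ell_{e'}=0$ for $e'<e$ and $\ell_{e'}=1$ for $e'\ge e$. Thus
$\tau_{e',i}$ is $0$ for $e'<e$ and $1$ for $e'>e$, while
$\tau_{e,i}=D_{e-1}(Z_i)$. Initially all terms are $1$, and the sum in $G_k$
equals $QE$. Advancing $Z_i$ from $v_{e-1}$ to $v_e$ turns $\tau_{e,i}$ off, so
$G_k$ becomes $0$. Shifting $C$ restores the sum, so $G_k$ becomes $1$.
Advancing $Y_e$ changes no term: the terms $\tau_{e,i}$ are already $0$, and for
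$e<E$ the terms $\tau_{e+1,i}$ become $D_e(Z_i)=1$. Hence the value of $G_k$
starts at $1$ and changes $2QE$ times.

\emph{Growth of the rank.} Let $c_j$ be one plus the number of changes in the
first $j$ steps. At in-range points in the support of $V_j$, we have
$\varphi\equiv c_j\pmod2$. Put $b_j=\|P[\varphi<c_j]V_j\|$. Then $b_0\le\rho$.
Split $V_j$ according to whether $\varphi\ge c_j$, and apply
Lemma~\ref{lem:formula} to the part where it holds. This gives
\[
\|P[\varphi<c_j]V_{j+1}\|\le\eta\sqrt L+b_j .
\]
If $c_{j+1}=c_j+1$, the points with $\varphi=c_j$ have the wrong parity, so they
contribute norm at most $\rho$ to $V_{j+1}$. In either case
$b_{j+1}\le b_j+\eta\sqrt L+\rho$.

Finally, $c_S=2QE+1$ exceeds every value of $\varphi$. Therefore
$\|V_S\|=b_S\le N(\eta\sqrt L+\rho)$. With~\eqref{eq:norm}, this gives
$\eta\sqrt L\ge1/(2N)$, that is,
\[
d\ge\frac{k-2}6\log p-O(\log N).
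\]
Together with $d=\Omega(\log N)$, this yields $d=\Omega(k\log N)$.
\end{proof}

\begin{corollary}[Negations at logarithmic depth]\label{cor:negations}
For $N^{249/250}\le2^t\le N$, the least depth of $F_N$ with at most $t$ NOT
gates is $\Theta((N/2^t)\log N)$. Circuits of depth $O(\log N)$ for $F_N$ have
at least $\log N-O(1)$ NOT gates. Conversely, for every fixed integer $c\ge0$,
each monotone function of depth $O(\log N)$ has circuits of depth $O(\log N)$
with $\lfloor\log N\rfloor-c$ NOT gates.
\end{corollary}

\begin{proof}
A circuit with $t$ NOT gates has capacity at most $2^t$, with equality for the
profile $(1,\ldots,1)$. Apply Theorem~\ref{thm:tradeoff} and
Proposition~\ref{prop:upper}.
\end{proof}

\section{Rule-Base Realization}\label{sec:realization}

This section transfers the bounds to \textsc{Monir}. The lower bounds allow
recursion, exemptions, state atoms, counts, any number of auxiliary atoms, and
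any admissibility witness.

\begin{proposition}[Rule bases and circuits]\label{prop:translation}
The verdict function of a rule base of span $s\ge1$ and capacity $K$ has a
circuit of depth $O(s)$ and capacity $K$. Conversely, the function of a circuit
of depth $d\ge1$ and capacity $K$ is the verdict function of an admissible rule
base of width $2$. Under a suitable witness, this rule base has span $O(d)$,
capacity at most $K$, and no more absence tests than the circuit has NOT gates.
\end{proposition}

\begin{proof}
Every carrier read by a test is a critical input of each rule that uses the
test. Under an admissibility witness, no rule in the same or a later stratum
adds support to a critical input~\cite[Lemma~1]{monir}. A test can therefore be
computed once, before the first stratum that uses it. A test of kind 1 or 2
negates a monotone function of stored bits. A test of kind 3 negates a monotone
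function of stored bits and tests of kinds 1 and 2. Each layer thus becomes one
level of NOT gates, preceded by depth $O(\log W)$.

The positive and negative readings of bodies and targets, and the condition for
a rule to be issued, are monotone in the stored bits and tests. Diagnostics do
not affect support. By (F1), one transition has a monotone circuit of depth
$O(\log W)$ in these inputs. Unroll each stratum for its largest number of
strict transitions. The verdict is a disjunction of at most $W$ violated
states. The total depth is $O(T\log W)$.

Conversely, represent an input bit by the literal that it supports positively,
and introduce an atom $g$ for each gate. For AND, OR, and NOT gates use,
respectively,
\[
\ell\wedge\ell'\leadsto g,\qquad
\countop_{[1,2]}(\ell,\ell')\leadsto g,\qquad
\countop_{[0,0]}(\ell)\leadsto g .
\]
Use $\ell\leadsto g$ for a binary gate with equal arguments, $\top\leadsto g$
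for the constant $1$, and no rule for the constant $0$. Ranking rules by level
gives an admissibility witness, and each stratum makes at most one strict
transition. By induction, $g$ is positively supported iff its gate is true. Add
$\top\Rightarrow\mathsf F(g)$ for the output gate in a last stratum. This
prohibition is violated iff the circuit accepts.
\end{proof}

\begin{corollary}[Cost of absence tests]
The functions $f_{n,k}$ and $F_N$ are persistent verdicts of admissible rule
bases of polynomial size and logarithmic span. Among all admissible rule bases
and witnesses for these verdicts, the following hold.
\begin{enumerate}
\item For $k\le n^{1/3}$, the least span for $f_{n,k}$ without absence tests is
$\Theta(k\log n)$.
\item For $N^{249/250}\le K\le N$, the least span for $F_N$ with capacity at
most $K$ is $\Theta((N/K)\log N)$.
\item Span $O(\log N)$ for $F_N$ requires capacity $\Omega(N)$. It therefore
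requires $\log N-O(1)$ absence tests, and $\Omega(N)$ tests if they form a
single layer.
\end{enumerate}
\end{corollary}

\begin{proof}
A single-output circuit of logarithmic depth has polynomially many gates below
its output. Combine Proposition~\ref{prop:translation} with
Theorems~\ref{thm:slices} and~\ref{thm:tradeoff}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aks} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi.
Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3, 1983.

\bibitem{am} K.~Amano and A.~Maruoka.
A superpolynomial lower bound for a circuit computing the clique function with
at most $(1/6)\log\log n$ negation gates. \emph{SIAM J. Comput.} 35, 2005.

\bibitem{bch} P.~Beame, S.~Cook, and H.~J.~Hoover.
Log depth circuits for division and related problems.
\emph{SIAM J. Comput.} 15, 1986.

\bibitem{berkowitz} S.~Berkowitz.
On some relationships between monotone and non-monotone circuit complexity.
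Technical report, University of Toronto, 1982.

\bibitem{dpr} S.~F.~de Rezende, A.~Potechin, and K.~Risse.
Clique is hard on average for unary Sherali--Adams. In \emph{FOCS}, 2023.

\bibitem{fischer} M.~J.~Fischer.
The complexity of negation-limited networks: a brief survey.
In \emph{Automata Theory and Formal Languages}, LNCS 33, 1975.

\bibitem{gs} R.~L.~Graham and N.~J.~A.~Sloane.
Lower bounds for constant weight codes.
\emph{IEEE Trans. Inform. Theory} 26, 1980.

\bibitem{hls} P.~H{\o}yer, T.~Lee, and R.~\v{S}palek.
Negative weights make adversaries stronger. In \emph{STOC}, 2007.

\bibitem{jukna} S.~Jukna.
On the minimum number of negations leading to super-polynomial savings.
\emph{Inform. Process. Lett.} 89, 2004.

\bibitem{kw} M.~Karchmer and A.~Wigderson.
Monotone circuits for connectivity require super-logarithmic depth.
\emph{SIAM J. Discrete Math.} 3, 1990.

\bibitem{kardes} G.~Karde\c{s}.
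Nearly optimal negation bounds for monotone Boolean functions.
arXiv:2612.00464, 2026.

\bibitem{lls} S.~Laplante, T.~Lee, and M.~Szegedy.
The quantum adversary method and classical formula size lower bounds.
\emph{Comput. Complexity} 15, 2006.

\bibitem{markov} A.~A.~Markov.
On the inversion complexity of a system of functions. \emph{J. ACM} 5, 1958.

\bibitem{pr} T.~Pitassi and R.~Robere.
Strongly exponential lower bounds for monotone computation.
In \emph{STOC}, 2017.

\bibitem{rossman} B.~Rossman.
Correlation bounds against monotone $\mathrm{NC}^1$. In \emph{CCC}, 2015.

\bibitem{sw} M.~Santha and C.~Wilson.
Limiting negations in constant depth circuits. \emph{SIAM J. Comput.} 22, 1993.

\bibitem{weil} A.~Weil.
On some exponential sums. \emph{Proc. Natl. Acad. Sci. USA} 34, 1948.

\bibitem{monir} H.~Yang, Y.~Wu, and J.~Ji.
A four-valued normative intermediate representation for ASP-oriented compliance
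reasoning. arXiv:2606.04619, 2026.

\end{thebibliography}

\end{document}
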